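\documentclass[11pt]{article}
\usepackage[text={6.5in,9in},centering]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\mst}{\mathrm{MST}}

\title{The Aggregation Capacity of Random Wireless Networks\\ for Every Power Range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halld\'orsson and Tonoyan showed that $n$ sensors placed uniformly at random in a square can aggregate their readings at rate $\Omega(1/\log^* n)$, using the minimum spanning tree (MST) and unrestricted power control. Can this be improved, and how much power control does it take?

We determine the optimal rate for every bound $\Gamma\in[1,\infty]$ on the ratio of the largest to the smallest transmission power. The setting is theirs: the physical model with path loss $d^{-\alpha}$, $\alpha>2$, a fixed threshold, negligible noise, and a tree that stays fixed over time. Let $g=\log\min\{2\Gamma,n\}$. With high probability, the best tree and schedule use
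\[
\Theta\Big(\frac{\sqrt{\log n}}{g}+\log\frac{\log n}{g}+\log^* n\Big)
\]
slots per frame of readings. Thus constant rate is impossible even in random networks, and without power control the rate is $\Theta(1/\sqrt{\log n})$. The rate $1/\log\log n$ is also shown to be optimal in random networks for the oblivious schemes, in which power is a fixed power of link length.

The MST uses $\Theta(\sqrt{(\log n)/g}+\log^* n)$ slots. It is optimal at both ends of the power scale, but can be exponentially worse in between. We also construct instances on the line where the MST is not optimal under unrestricted power control, a case that Halld\'orsson and Tonoyan left open.
\end{abstract}

\section{Introduction}

A sensor network repeatedly takes a \emph{frame} of readings, one per node, and reports their sum or maximum to a sink. Partial results are merged along a spanning tree, so each link carries one packet per frame. Links that interfere must use different time slots. The number of slots needed per frame, or its reciprocal, the \emph{rate}, is a basic measure of what the network can do.

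Halld\'orsson and Tonoyan~\cite{HT} proved that the MST needs only $O(\log^*\Delta)$ slots with global power control, and $O(\log\log\Delta)$ slots with an oblivious power scheme. Here $\Delta$ is the ratio of the longest to the shortest link. For uniformly random networks this gives $O(\log^* n)$ and $O(\log\log n)$, in place of the earlier $O(\log n)$. Their matching lower bounds use specially built instances, and the $\log^*$ bound concerns only the MST. This leaves open whether random networks allow constant rate. It also leaves open how widely the powers must vary, which matters because a radio has a limited dynamic range.

An example shows why the range affects the choice of tree. Put nodes at $\lambda,\lambda^2,\lambda^3,\dots$ on a line, with $\lambda$ large, and activate every second link of the path through them. If the links point towards the origin, the receiver of a long link is close to the senders of all shorter ones. The long link then needs at least about $\lambda^\alpha$ times their power. If the links point outwards, a constant factor per link suffices. So a limited range favors sending data \emph{away} from crowded places, and the MST does not leave us this choice.

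\paragraph*{Our Contribution}
Let the powers vary by a factor of at most $\Gamma$, and put $g=\log\min\{2\Gamma,n\}$. We work in the model of~\cite{HT}, recalled in Sec.~\ref{S:model}. We show that, with high probability, the optimal number of slots per frame in a uniformly random network is
\begin{equation}\label{E:main}
\Theta\Big(\frac{\sqrt{\log n}}{g}+\log\frac{\log n}{g}+\log^* n\Big),
\end{equation}
simultaneously for all $\Gamma$ and all choices of sink (Theorems~\ref{T:upper} and~\ref{T:lower}). The upper bound is a periodic coloring of one tree. The lower bound covers every tree and every schedule of it, periodic or not. We also find the exact order for the MST (Theorem~\ref{T:mst}). Some values, up to constant factors, are as follows.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|cc}
power range & best tree & MST\\ \hline
$\Gamma=O(1)$ & $\sqrt{\log n}$ & $\sqrt{\log n}$\\
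$\log\Gamma=(\log n)^{1/4}$ & $(\log n)^{1/4}$ & $(\log n)^{3/8}$\\
$\log\Gamma=(\log n)^{1/2}$ & $\log\log n$ & $(\log n)^{1/4}$\\
$\log\Gamma=(\log n)^{3/4}$ & $\log\log n$ & $(\log n)^{1/8}$\\
$\Gamma\ge n^{\Omega(1)}$, including $\Gamma=\infty$ & $\log^* n$ & $\log^* n$
\end{tabular}
\end{center}

The rate first grows in proportion to $\log \Gamma$. It then stays at $\Theta(1/\log\log n)$, from $\log\Gamma=\sqrt{\log n}/\log\log n$ up to $\log\Gamma=(\log n)^{1-\varepsilon}$ for any fixed $\varepsilon\in(0,1/2)$. The rate $\Omega(1/\log^* n)$ is reached if and only if $\log\Gamma\ge(\log n)/2^{O(\log^* n)}$, and no range improves on it.

We further show that oblivious power schemes need $\Omega(\log\log n)$ slots in random networks (Theorem~\ref{T:obl}). Hence both bounds of \cite[Cor.~1]{HT} are optimal over all trees.

Two worst-case results follow from the same tools. For finite $\Gamma$, the worst $n$-node instance needs $\Theta(n/\log(2\Gamma)+\log n)$ slots (Corollary~\ref{C:worst}). For $\Gamma=\infty$, there are instances on the line whose MST needs $\Omega(\log^* n)$ slots while another tree needs $O(1)$ (Proposition~\ref{P:line}). This answers the question left open in \cite[Sec.~5]{HT}.

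\paragraph*{Related Work}
Scaling laws for random networks go back to Gupta and Kumar~\cite{GuK}, and were developed for function computation by Giridhar and Kumar~\cite{GiK}. With uniform power, $O(\log n)$ colors suffice to connect a random planar network~\cite{Vaze}. The corresponding aggregation rate is described in~\cite{HT} as essentially $\Theta(1/\log n)$; by~\eqref{E:main}, it is larger in the model used there. The closest lower bound to ours is due to Avin, Lotker, Pasquale and Pignolet~\cite{ALPP}. For random points on a segment with uniform power, they show that connectivity needs $\Omega(\log\log n)$ colors, and $\Theta(\log n)$ if colors are assigned round-robin. We follow their method of locating an obstacle in a random set by Poisson approximation.

Worst-case connectivity was introduced by Moscibroda and Wattenhofer~\cite{MW}, who showed that the exponential chain defeats uniform power. Halld\'orsson and Mitra~\cite{HM} scheduled the MST in $O(\log n)$ slots, using Kesselheim's feasibility criterion~\cite{K11}. Building a tree in rounds, each of which retires the senders of some short links, is an idea from \cite{MW,HM}. Our additions are the direction given to these links, the compression of their powers, and the order in which scales are processed. The recursion behind our $\log^*$ term adapts those used for the MST in \cite[Thm.~7]{HM} and \cite[Thm.~4]{HT}. Doubly exponential scales are the standard obstacle to oblivious power \cite{FKRV,HM,HT}.

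Avin, Lotker and Pignolet~\cite{ALP} bound the gain of power control over uniform power when resources are limited. Kesselheim~\cite{K12} treats capacity maximization under a maximum power, and Lemma~\ref{L:local}(b) is in the same spirit. We know of no earlier tight bound for aggregation in terms of the power range.

\paragraph*{Roadmap.}
Sec.~\ref{S:model} fixes the model. The upper bound is proved in Sec.~\ref{S:protocol} and the lower bounds in Sec.~\ref{S:lower}. Sec.~\ref{S:mst} treats the MST. The probability estimates are in the Appendix.

\section{Model and Problem}\label{S:model}

Logarithms are binary, and $L=\log n$. Hidden constants depend only on the path-loss exponent $\alpha>2$ and the threshold $\beta>0$.

\paragraph*{Links and Feasibility}
The nodes form a set $R$ of $n$ points in the plane, one of which is the sink $z$. A link $i$ has a sender $s_i$, a receiver $r_i\ne s_i$, and length $l_i=d(s_i,r_i)$. Write $d_{ji}=d(s_j,r_i)$. Under positive powers $P$, the relative interference of a link $j\neq i$ on $i$ is
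\[
I_P(j,i)=\frac{P(j)\,l_i^\alpha}{P(i)\,d_{ji}^\alpha},
\]
which is infinite if $d_{ji}=0$. The \emph{load} of a link set $S$ under $P$ is $\max_{i\in S}\sum_{j\in S\setminus\{i\}}I_P(j,i)$. When no $P$ is named, a bound on the load means that some $P$ achieves it. The set is \emph{$P$-feasible} if its load under $P$ is at most $1/\beta$. As in~\cite{HT}, noise is set to zero, so feasibility is invariant under scaling of distances or of powers.

\paragraph*{Power Assignments}
The \emph{range} of $P$ on $S$ is $\max_S P/\min_S P$. A set is \emph{$\Gamma$-feasible} if it is $P$-feasible for some $P$ of range at most $\Gamma$. Thus $\Gamma=1$ is uniform power and $\Gamma=\infty$ is global power control. The \emph{oblivious power schemes} are $P_\tau(i)=l_i^{\tau\alpha}$, for $\tau\ge0$.

\paragraph*{Schedules and Rate}
An \emph{aggregation schedule} is a sequence of feasible sets whose union is an acyclic digraph in which every node has a path to $z$. It has rate at least $\rho$ if, for all large $m$, each of its links occurs in at least $\rho m$ of the first $m$ sets. Let $\chi_\Gamma(R,z)$ be the infimum of $1/\rho$ over schedules of $\Gamma$-feasible sets. Let $\chi^\mst_\Gamma(R,z)$ be the same infimum when the digraph must be the MST, directed towards $z$. A link set \emph{takes $t$ slots} if it can be partitioned into $t$ $\Gamma$-feasible sets. If a tree directed towards $z$ takes $t$ slots, repeating them gives $\chi_\Gamma\le t$.

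\paragraph*{Random Networks}
A \emph{random network} consists of $n$ independent uniform points in $[0,\sqrt n]^2$. For an integer $h\geq 1$, an \emph{$h$-cell} is a half-open square of the dyadic grid of side $2^{-h}$.

A \emph{pattern} is a finite set $A$ of non-negative integers with $D=\max A\ge2$, placed on the $x$-axis. Its \emph{weight} is $|A|\log D$. A set $X\subseteq R$ is a \emph{copy} of $A$ if, after translating and scaling the plane, $X$ consists of one node within distance $1/10$ of each point of $A$, and all other nodes are at distance at least $10D$ from $X$. We always use these coordinates when discussing a copy.

\begin{lemma}\label{L:random}
With probability $1-O(L/n)$, a random network has the following properties.
\begin{enumerate}[(R1)]
\item Any two nodes are at distance at least $1/n$.
\item The graph joining nodes at distance $O(\sqrt L)$ is connected.
\item For every $h\ge1$, every $h$-cell contains at most $\lceil L/h\rceil$ nodes.
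\item Every pattern of weight at most $L/40$ has two disjoint copies.
\end{enumerate}
\end{lemma}

The proof is in the Appendix. We call such a network \emph{typical}, and take $n$ to be large. Everything else in the paper is deterministic.

\section{Aggregation Protocol}\label{S:protocol}

The protocol first gathers the data of each small cell at one node, and then joins these nodes by their MST. In the first step every receiver listens to its nearest remaining neighbor in the cell. This reverses the usual rule, in which a node sends to its nearest neighbor.

\begin{theorem}\label{T:upper}
Let $R$ be typical, $z\in R$, $\Gamma\in[1,\infty]$ and $g=\log\min\{2\Gamma,n\}$. Some spanning tree directed towards $z$ takes $O(\sqrt L/g+\log(L/g)+\log^* n)$ slots.
\end{theorem}

We use two published results. In both, $T$ is an arbitrarily directed MST of a planar pointset, and the range of the powers is unrestricted.

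\begin{fact}[{\cite[Lemmas 3 and 4]{HM}}]\label{F:HM}
Every $F\subseteq T$ has a subset of size $\Omega(|F|)$ and load at most $1/2$.
\end{fact}

\begin{fact}[{\cite[Thm.~1]{HT}}]\label{F:HT}
$T$ can be partitioned into $O(\log^*\Delta)$ sets of load $O(1)$, where $\Delta\geq 2$ bounds the ratio of its link lengths.
\end{fact}

\subsection{Scope of the Model}

\paragraph*{Noise}
Only the ratio of the powers is restricted. Positive noise is handled by designing for threshold $2\beta$ and scaling all powers up by a common factor. Noise cannot invalidate a lower bound.

\paragraph*{Path loss}
As in~\cite{HT}, the law $d^{-\alpha}$ holds at all distances. Our lower bounds use nodes that are much closer than the average spacing, and we make no claim for path loss that is truncated at short range.

\paragraph*{Fixed links}
The definition of rate requires every link to serve every frame. One could instead let different frames use different trees. Lemmas~\ref{L:chain} and~\ref{L:shadow} only use that each node set avoiding the sink has some outgoing link in a $\rho$ fraction of the slots. So the first two terms of~\eqref{E:main}, and Theorem~\ref{T:obl}, remain lower bounds in that model. We do not claim this for the $\log^*$ term.

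\subsection{Scheduling within a Limited Range}

In this subsection the pointset is arbitrary, and $g\ge 1$ is any integer with $2^g\le2\Gamma$. Part (a) of the next lemma is the signal strengthening of Halld\'orsson and Wattenhofer~\cite{HW}.

\begin{lemma}\label{L:strength}
\begin{enumerate}[(a)]
\item A set of load at most $A$ under $P$ can be partitioned into $\lceil2A/a\rceil^2$ sets of load at most $a$ under $P$, for any $A,a>0$.
\item A set of load $O(1)$ under powers of range $2^{O(g)}$ takes $O(1)$ slots.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $q=\lceil2A/a\rceil$ and order the links. Put each link in turn into one of $q$ classes whose current members interfere with it by at most $A/q$ in total. Repeat inside each class, in the reverse order. Each link now receives at most $a/2$ from earlier links of its class and at most $a/2$ from later ones.

(b) Split the set by power into $O(1)$ classes of range at most $2^g$. Scale the powers of a class into $[1,2\Gamma]$ and cap them at $\Gamma$. This at most doubles the load. Now apply (a).
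\end{proof}

Next, sets that work separately in the cells of a grid can be made to work together.

\begin{lemma}\label{L:local}
Fix a square grid of side $\ell$ and a set $S$ of links of length at most $2\ell$. Let $S_c$ be the set of links with sender in cell $c$.
\begin{enumerate}[(a)]
\item Suppose each $S_c$ has load $O(1)$ under $P$, scaled so that the powers in each nonempty $S_c$ sum to $1$. Then $P(i)=\Omega((l_i/\ell)^\alpha)$ for all $i$, and $S$ splits into $64$ sets of load $O(1)$ under $P$.
\item If each $S_c$ has load $O(1)$ and all lengths are at least $2^{-w}\ell$, where $w\geq 0$, then $S$ takes $O(1+w/g)$ slots.
\item If $|S_c|\le m$ for all $c$, then $S$ takes $O(m)$ slots, even with uniform power.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $A$ bound the loads. For $i,j\in S_c$, including $j=i$, we have $d_{ji}\le(\sqrt2+2)\ell\le4\ell$. Hence
\[
(A+1)\frac{P(i)}{l_i^\alpha}\ \ge\ \sum_{j\in S_c}\frac{P(j)}{d_{ji}^\alpha}\ \ge\ (4\ell)^{-\alpha}.
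\]
Group the cells by their coordinates modulo $8$. Another cell in the group of $c$ is a translate of $c$ by $8\ell v$, with $v\in\mathbb Z^2\setminus\{0\}$. It has total power at most $1$ and is at distance at least $4\ell|v|$ from $r_i$. These cells add at most $(A+1)\sum_{v\ne0}|v|^{-\alpha}$ to the load, which is $O(1)$ since $\alpha>2$.

(b) By (a), we may assume that $S$ itself has load $O(1)$. Split it into $O(1+w/g)$ classes in which lengths differ by a factor of at most $2^g$. Apply (a) again to each class, with a grid whose side is the largest length in the class. The new powers lie between $\Omega(2^{-\alpha g})$ and $1$, so Lemma~\ref{L:strength}(b) applies.

(c) Take one link from each cell at a time, with power $1$, and apply (a) and Lemma~\ref{L:strength}(a).
\end{proof}

Part (b) bounds the range in terms of the link lengths. For suitably directed links, it can instead be bounded in terms of their number. Call $S$ \emph{clean} if $d_{ji}\ge l_i$ for all $i,j\in S$, that is, if no receiver has a sender closer than its own.

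\begin{lemma}\label{L:compress}
A clean set of $m$ links with load at most $1$ has load at most $2$ under powers of range at most $2^m$.
\end{lemma}

\begin{proof}
Let $P$ give load at most $1$, and number the links so that $P(1)\le\dots\le P(m)$. Define $P'(1)=1$ and
\[
P'(i)=\min\Big\{P'(i-1)\frac{P(i)}{P(i-1)},\ W_{i-1}\Big\},\qquad\text{where } W_i=\sum_{j\le i}P'(j).
\]
Then $P'$ is non-decreasing and $P'/P$ is non-increasing. Also $W_i\le2W_{i-1}$ for $i\geq 2$, so the range of $P'$ is at most $2^m$.

Fix $i$. Let $a\le i$ be the largest index with $P'(a)=W_{a-1}$, or $a=1$ if there is none. The ratio $P'/P$ is constant on $a,\dots,i$, so $P'(j)/P'(i)\le P(j)/P(i)$ for all $j\ge a$. These links therefore contribute at most $1$ to the interference on $i$. As the set is clean, the links $j<a$ contribute at most $W_{a-1}/P'(i)\le1$.
\end{proof}

\begin{lemma}\label{L:match}
On any $m\ge2$ nodes there is a clean set of $\Omega(m)$ node-disjoint links with load at most $1$.
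\end{lemma}

\begin{proof}
Fix an MST of the nodes. Each node selects its shortest incident MST edge, which leads to a nearest neighbor. At least $m/2$ distinct edges are selected. Direct each of them \emph{towards} a node that selected it. By Fact~\ref{F:HM}, $\Omega(m)$ of these links form a set of load at most $1/2$.

In this set no sender is a receiver, since the load is finite. No two links $i,j$ share a sender or a receiver, since that gives $I_P(i,j)I_P(j,i)=1$. Finally, $s_i$ is a nearest neighbor of $r_i$ and $s_j\neq r_i$, so $d_{ji}\ge l_i$.
\end{proof}

\subsection{Proof of the Upper Bound}

Let $R$ be typical. Round $g=\log\min\{2\Gamma,n\}$ down to an integer, which affects only constant factors. We first deal with long links.

\begin{lemma}\label{L:long}
Let $V\subseteq R$ meet every $g$-cell that $R$ meets. In an arbitrarily directed MST of $V$, the links of length at least $2^{-g}$ take $O(\sqrt L/g+\log^* n)$ slots.
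\end{lemma}

\begin{proof}
Every node of $R$ is within distance $1$ of $V$. By (R2), $V$ is connected by edges of length $O(\sqrt L)$, so its MST has no longer edge. By (R1) and Fact~\ref{F:HT}, the MST splits into $O(\log^* n)$ sets of load $O(1)$. Apply Lemma~\ref{L:local}(b) to the long links of each, with $\ell=O(\sqrt L)$ and $w=g+O(\log L)$. The total is $O((1+(\log L)/g)\log^* n)$, and $\log L\cdot\log^* n=O(\sqrt L)$.
\end{proof}

Initially all nodes except $z$ are \emph{active}. An \emph{$h$-round} applies Lemma~\ref{L:match} to the active nodes of every $h$-cell that has at least two. The resulting links are added to the tree, and their senders become inactive. Each such cell loses a constant fraction of its active nodes, but not all of them. Call the active set \emph{$h$-thin} if each $h$-cell has at most $h$ active nodes.

\begin{lemma}\label{L:round}
If $h\ge g$ and the active set is $2h$-thin, the links of an $h$-round take $O(h/g)$ slots.
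\end{lemma}

\begin{proof}
The links have length at most $\sqrt2\cdot2^{-h}$. Those of length at least $2^{-2h}$ take $O(h/g)$ slots by Lemma~\ref{L:local}(b), with $\ell=2^{-h}$ and $w=h$.

Group the shorter links by the $2h$-cell of their sender. A group has at most $2h$ links. They were all chosen in one $h$-cell, so the group is clean and has load at most $1$. Divide each group into $\lceil2h/g\rceil$ batches of at most $g$ links. By Lemma~\ref{L:compress}, a batch has load at most $2$ under powers that sum to $1$ and are at least $2^{-g}/g$. Take one batch from each group. By Lemma~\ref{L:local}(a) with $\ell=2^{-2h}$, and Lemma~\ref{L:strength}(b), their union takes $O(1)$ slots.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:upper}]
Let $h_a=2^ag$, and let $b\ge0$ be the least integer with $h_b\ge\sqrt L$. By (R3), the active set is initially $h_b$-thin. There are three phases, and each round gets its own slots.

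\emph{Phase 1.} For $a=b-1,\dots,0$, perform $h_a$-rounds until the active set is $h_a$-thin. During these rounds it is $2h_a$-thin, so each takes $O(h_a/g)$ slots. Put $x_a=\sqrt L/h_a>1$. By (R3), an $h_a$-cell starts with at most $2L/h_a=2x_a^2h_a$ active nodes, so $O(1+\log x_a)$ rounds suffice. The numbers $x_a$ form a geometric sequence. The phase therefore takes
\[
O\Big(\frac{\sqrt L}{g}\sum_{a<b}\frac{1+\log x_a}{x_a}\Big)=O\Big(\frac{\sqrt L}{g}\Big)
\]
slots.

\emph{Phase 2.} The active set is now $g$-thin, and hence $2g$-thin. Perform $g$-rounds until each $g$-cell has at most one active node. By (R3) there are $O(1+\log(L/g))$ rounds, and each takes $O(1)$ slots.

\emph{Phase 3.} Let $V$ consist of $z$ and the active nodes. Add the MST of $V$, directed towards $z$. Each $g$-cell contains the sender of at most one of its links. So the links shorter than $2^{-g}$ take $O(1)$ slots by Lemma~\ref{L:local}(c), and Lemma~\ref{L:long} handles the others.

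A node that becomes inactive points to a node that is still active after that round. The links thus form a spanning tree directed towards $z$. Adding up the three phases gives the bound.
\end{proof}

\section{Impossibility Results}\label{S:lower}

Each term of~\eqref{E:main} is forced by its own pattern.

\begin{theorem}\label{T:lower}
Let $R$ be typical, $z\in R$, $\Gamma\in[1,\infty]$ and $g=\log\min\{2\Gamma,n\}$. Then
\[
\chi_\Gamma(R,z)=\Omega\big(\sqrt L/g+\log(L/g)+\log^* n\big).
\]
\end{theorem}

The following reduction is used for all our lower bounds. Take a schedule of rate at least $\rho>0$, and fix a spanning tree directed towards $z$ among its links. Along a subsequence of $m$, the empirical distributions of the first $m$ sets converge. Draw a feasible set from the limit. Partition it by Lemma~\ref{L:strength}(a) into $O(1)$ parts of load at most $6^{-\alpha}$, and pick a part uniformly. We obtain a random link set $S$, with powers $P$ of the permitted kind, such that
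\begin{equation}\label{E:S}
S\text{ has load at most }6^{-\alpha}\text{ under }P,\qquad \Pr[i\in S]\ge p=\Omega(\rho)\text{ for every tree link }i.
\end{equation}
It suffices to bound $p$ from above. A link \emph{leaves} a node set if its sender is inside and its receiver outside. Every nonempty node set that avoids $z$ is left by a tree link.

In the lemmas of this section, $R$ is arbitrary and all copies are assumed to avoid $z$. In a typical network, (R4) supplies such a copy of every pattern of weight at most $L/40$.

\subsection{Bounded Power Range}

The first pattern is the exponential chain.

\begin{lemma}\label{L:chain}
If $R$ contains a copy of $\{4,4^2,\dots,4^k\}$, then $\chi_\Gamma(R,z)=\Omega(k/\log(2\Gamma))$.
\end{lemma}

\begin{proof}
Let $x_j$ be the node near $4^j$. Every other node is at distance at least $4^j/2$ from $x_j$, and $d(x_i,x_j)\le4^j$ for $i\le j$. Suppose that distinct links $e,f\in S$ have senders $x_i,x_j$, with $i\le j$. Then $d_{ef}\le l_f+4^j\le3l_f$, so \eqref{E:S} gives $P(f)\ge2^\alpha P(e)\geq 2P(e)$. Hence at most $1+\log\Gamma$ links of $S$ have their sender in the copy. Taking expectations, $kp\le\log(2\Gamma)$.
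\end{proof}

In a chain, all links can point away from the crowded end. The next pattern prevents this, because a link inside it has as many nodes around its receiver as around its sender. Let $\lambda_0=1$, and let $\lambda_1,\dots,\lambda_k$ be integers with $\lambda_j\ge8\lambda_{j-1}$. The \emph{binary pattern} with these scales is
\[
\Big\{\sum_{j=1}^kb_j\lambda_j:\ b\in\{0,1\}^k\Big\}.
\]
In a copy $X$, a \emph{cluster of level $j$}, for $0\le j\le k$, is a set of $2^j$ nodes that agree on $b_{j+1},\dots,b_k$. The clusters form a complete binary tree. If the smallest cluster containing two distinct nodes has level $j$, their distance is within $\lambda_j/7+1/5$ of $\lambda_j$, and so lies in $[\lambda_j/2,2\lambda_j]$. Consequently,
\begin{equation}\label{E:cluster}
\text{a cluster of level $j$ has diameter at most $2\lambda_j$, and links leaving it have length at least $4\lambda_j$.}
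\end{equation}
If two links $e,f$ leave the same cluster, then $d_{ef}\le2l_f$ and $d_{fe}\le2l_e$, so $I_P(e,f)I_P(f,e)\ge4^{-\alpha}$. By~\eqref{E:S}, \emph{at most one link of $S$ leaves any cluster}.

A link \emph{lies in} a cluster if both its ends do. A link lying in $X$ has \emph{level} $j$ if the smallest cluster in which it lies has level $j$. Its \emph{tail} and \emph{head} are then the clusters of level $j-1$ that contain its sender and its receiver, respectively.

\begin{lemma}\label{L:shadow}
Suppose that no link of $S$ ever lies in the head of another link of $S$. Then $p\le4/(k+1)$. The same holds with tails in place of heads.
\end{lemma}

\begin{proof}
Call the head of a link (in the second case, its tail) its \emph{shadow}. Distinct links $e,f\in S$ that lie in $X$ have disjoint shadows. Indeed, if the shadows were equal, then so would be the tails, and two links would leave one cluster. If the shadow of $f$ were a proper subcluster of that of $e$, then $f$ would lie in the shadow of $e$.

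We add up the sizes of all clusters that are left by a link of $S$. A link of level $j$ leaves one cluster of each level $0,\dots,j-1$. Their total size is less than twice the size of its shadow. So the links lying in $X$ contribute at most $2\cdot2^k$. At most one link leaves $X$, and it contributes less than $2\cdot 2^k$. The sum is therefore at most $4\cdot2^k$.

Every cluster is left with probability at least $p$, so the expectation of the sum is at least $p(k+1)2^k$.
\end{proof}

\begin{lemma}\label{L:binary}
Let $\Gamma<\infty$ and $\lambda=8\lceil\Gamma\rceil$. If $R$ contains a copy of the binary pattern with scales $\lambda,\lambda^2,\dots,\lambda^k$, then $\chi_\Gamma(R,z)=\Omega(k)$.
\end{lemma}

\begin{proof}
Suppose that $e,f\in S$, that $e$ has level $j$, and that $f$ lies in its head. Then $l_e\ge\lambda^j/2$ and $d_{fe}\le2\lambda^{j-1}$. So $I_P(f,e)\ge(\lambda/4)^\alpha/\Gamma>1$, contradicting~\eqref{E:S}. Thus Lemma~\ref{L:shadow} applies.
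\end{proof}

These two patterns also settle the worst case for finite ranges.

\begin{corollary}\label{C:worst}
For $1\le\Gamma<\infty$, the supremum of $\chi_\Gamma(R,z)$ over planar $n$-node instances is $\Theta(n/\log(2\Gamma)+\log n)$.
\end{corollary}

\begin{proof}
For the lower bound, use Lemma~\ref{L:chain} with $k=n-1$ or Lemma~\ref{L:binary} with $k=\lfloor\log(n-1)\rfloor$, placing the sink and any spare nodes far away. For the upper bound, apply Lemma~\ref{L:match} repeatedly to $R\setminus\{z\}$, discarding the senders each time. After $O(\log n)$ rounds one node remains, and we link it to $z$. Divide the links of each round into batches of at most $g=\lfloor\log(2\Gamma)\rfloor$, using $O(n/g+\log n)$ batches in all. Each takes $O(1)$ slots by Lemmas~\ref{L:compress} and~\ref{L:strength}(b).
\end{proof}

\subsection{Oblivious Power Schemes}

\begin{theorem}\label{T:obl}
In a typical network, for every sink and every $\tau\geq 0$, every aggregation schedule of $P_\tau$-feasible sets has rate $O(1/\log\log n)$. The constant does not depend on $\tau$.
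\end{theorem}

\begin{proof}
The binary pattern with $\lambda_j=8^{2^j}$ for $1\le j\le k$ has weight $O(4^k)$. It therefore has a copy for some $k=\frac12\log L-O(1)$. Suppose that $f$ lies in the head or tail of a link $e$ of level $j$. Then $j\ge2$ and
\[
32\le l_f\le2\lambda_{j-1}\le\lambda_{j-1}^2/2\le l_e ,
\]
so $\sqrt{l_el_f}\ge4\lambda_{j-1}$. If $\tau\le1/2$ and $f$ lies in the head, then
\[
I_{P_\tau}(f,e)^{1/\alpha}=\frac{l_f^{\tau}\,l_e^{1-\tau}}{d_{fe}}\ge\frac{\sqrt{l_el_f}}{2\lambda_{j-1}}\ge2.
\]
If $\tau\ge1/2$ and $f$ lies in the tail, then likewise $I_{P_\tau}(e,f)^{1/\alpha}=l_e^\tau l_f^{1-\tau}/d_{ef}\ge2$. So one of the two cases of Lemma~\ref{L:shadow} applies.
\end{proof}

\subsection{Arbitrary Power Control}

With unlimited range we must use the accumulation of interference over many scales. For a link set $F$, let $u(F)=\Pr[S\cap F\ne\emptyset]$.

\begin{lemma}\label{L:step}
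Let $e$ be a tree link, $K\ge1$ and $M\ge K^\alpha$. Let $F_1,\dots,F_M$ be disjoint link sets that do not contain $e$. Suppose that $d(s_e,s_f)\le\min\{l_e,Kl_f\}$ for every link $f$ in them. Then
\[
u(\{e\}\cup F_1\cup\dots\cup F_M)\ge\min_au(F_a)+p/2.
\]
\end{lemma}

\begin{proof}
Suppose that $S$ contains $e$ and such a link $f$. Since $d_{ef}\le2Kl_f$, \eqref{E:S} gives $P(f)\ge(3/K)^\alpha P(e)$. Since $d_{fe}\le2l_e$, it follows that $I_P(f,e)\ge K^{-\alpha}$. So when $e\in S$, at most $(K/6)^\alpha\le M/2$ of the sets $F_a$ meet $S$. By averaging, some $a$ has $\Pr[e\in S,\ S\cap F_a=\emptyset]\ge p/2$. Then $u(\{e\}\cup F_a)\ge u(F_a)+p/2$.
\end{proof}

The constructions of \cite{HM,HT} place smaller obstacles around one endpoint of a known MST link. We do not know which links the tree uses, so we take a pattern that has such obstacles around every node.

\begin{lemma}\label{L:cantor}
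If $R$ contains a copy of the binary pattern with scales $8,8^2,\dots,8^k$, then $\chi_\infty(R,z)=\Omega(\log^*k)$.
\end{lemma}

\begin{proof}
For each cluster $C$, fix a tree link $e(C)$ that leaves it. Let $F(C,q)$ be the set of links $e(C')$ over all clusters $C'\subseteq C$ at most $q$ levels below $C$. Define
\[
q_1=0,\qquad K_t=8^{q_t+1},\qquad M_t=\lceil K_t^\alpha\rceil,\qquad q_{t+1}=q_t+M_t.
\]
We claim that $u(F(C,q_t))\ge tp/2$ whenever $C$ has level at least $q_t$. For $t=1$ this follows from~\eqref{E:S}.

Assume the claim for $t$. Let $C$ have level $j\ge q_{t+1}$, and put $e=e(C)$. For $a=1,\dots,M_t$, let $C_a$ be the sibling of the level-$(j-a)$ cluster that contains $s_e$. These clusters are disjoint, avoid $s_e$, and have level at least $q_t$. Hence the sets $F_a=F(C_a,q_t)$ are disjoint subsets of $F(C,q_{t+1})\setminus\{e\}$, with $u(F_a)\ge tp/2$. For $f\in F_a$, \eqref{E:cluster} gives
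\[
d(s_e,s_f)\le2\cdot8^{j-a+1},\qquad l_e\ge4\cdot8^j,\qquad l_f\ge4\cdot8^{j-a-q_t}.
\]
Lemma~\ref{L:step} applies with $K=K_t$ and proves the claim for $t+1$.

Since $u\le1$, we get $p\le2/t$ whenever $q_t\le k$. As $q_{t+1}\le2^{O(q_t+1)}$, we may take $t=\Omega(\log^*k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:lower}]
It suffices to bound $\chi_\Gamma$ by each term separately. Since $\chi_\Gamma\ge1$, a term that is $O(1)$ needs no proof.

The pattern of Lemma~\ref{L:cantor} has weight $O(4^k)$. By (R4) it has a copy with $k=\frac12\log L-O(1)$, so $\chi_\Gamma\ge\chi_\infty=\Omega(\log^*n)$.

If $2\Gamma>n$, the other two terms are $O(1)$. Otherwise $g=\log(2\Gamma)$. The pattern of Lemma~\ref{L:chain} has weight $2k^2$, so it has a copy with $k=\Omega(\sqrt L)$. The pattern of Lemma~\ref{L:binary} has weight $O(2^kkg)=O(4^kg)$, so it has a copy with $k=\frac12\log(L/g)-O(1)$. These give the first and the second term.
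\end{proof}

\section{When Is the MST the Right Tree?}\label{S:mst}

Once the sink is chosen, the direction of every MST link is forced. In a random network, some long chain is then directed inwards.

\begin{theorem}\label{T:mst}
Let $R$ be typical, $z\in R$, $\Gamma\in[1,\infty]$ and $g=\log\min\{2\Gamma,n\}$. Then
\[
\chi^\mst_\Gamma(R,z)=\Theta\big(\sqrt{L/g}+\log^*n\big).
\]
\end{theorem}

\begin{proof}
\emph{Lower bound.} The term $\log^*n$ follows from Theorem~\ref{T:lower}. For the other term we may assume that $L/g$ exceeds a large constant, so $g=\log(2\Gamma)$. Let $\lambda=8\lceil\Gamma\rceil$. The pattern $\{\lambda^k\pm\lambda^j:1\le j\le k\}$ has weight $O(k^2g)$, so it has a copy with $k=\Omega(\sqrt{L/g})$.

The edge between two consecutive nodes of the copy is the unique shortest edge leaving the part of the copy to its left. So the MST contains the path through the copy. No node has two outgoing links. Hence, if the middle link of the path points right, so do all links to its left, and symmetrically. In one half of the path, therefore, all links point towards the center.

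Let $x_j$ be the node of that half at distance about $\lambda^j$ from the center, and let $e_j$ be the link from $x_j$ to $x_{j-1}$, for $2\le j\le k$. It has length at least $\lambda^j/2$. For $i<j$, the sender of $e_i$ is within distance $\lambda^{j-1}$ of $x_{j-1}$. Thus $I_P(e_i,e_j)\ge(\lambda/2)^\alpha/\Gamma>1$ under any powers of range at most $\Gamma$. The set $S$ of~\eqref{E:S} contains at most one of these links, so $p\le1/(k-1)$.

\emph{Upper bound.} Round $g$ down and let $H=\sqrt{gL}$, so that $H/g=L/H=\sqrt{L/g}$. Lemma~\ref{L:long}, with $V=R$, handles the links of length at least $2^{-g}$.

For each $h\in\{g,2g,4g,\dots\}$ with $h<H$, consider the links with length in $[2^{-2h},2^{-h})$. By (R3), at most $2L/h$ of them have their sender in any one $h$-cell. Use Fact~\ref{F:HM} to remove a constant fraction of these in every cell. By Lemma~\ref{L:local}(b), the removed links take $O(h/g)$ slots. Since $2L/h=2(H/h)^2\cdot h/g$, after $O(1+\log(H/h))$ repetitions at most $h/g$ links remain per cell. They take $O(h/g)$ slots by Lemma~\ref{L:local}(c). The total over all these $h$ is
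\[
O\Big(\sum_h\frac hg\big(1+\log(H/h)\big)\Big)=O(H/g).
\]
Finally, let $h$ be the first member of the sequence with $h\ge H$. At most $\lceil L/H\rceil$ links have their sender in any $h$-cell. So the links shorter than $2^{-h}$ take $O(L/H)$ slots by Lemma~\ref{L:local}(c).
\end{proof}

Under global power control, then, the MST of a random network is optimal up to a constant factor. Halld\'orsson and Tonoyan gave instances where the MST is far from optimal for certain oblivious schemes, and left open whether this can happen under global power control. It can, and by the largest factor that Fact~\ref{F:HT} allows.

\begin{proposition}\label{P:line}
For infinitely many $n$, there is a set $R$ of $n$ integers in an interval of length $O(n)$, with the leftmost node $z$ as sink, such that $\chi_\infty^\mst(R,z)=\Omega(\log^*n)$, while another spanning tree directed towards $z$ splits into $O(1)$ $P_{1/\alpha}$-feasible sets.
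\end{proposition}

\begin{proof}
The configuration $G_1$ is the interval $[0,4]$, with the \emph{gap} $(1,2)$ and its two \emph{pads} $[0,1]$ and $[3,4]$. Let $\varepsilon_t$ be the length of the shortest gap of $G_t$, and let $M_t=\lceil(8/\varepsilon_t)^\alpha\rceil$. To form $G_{t+1}$, start from $G_1$ and place a scaled image of $G_t$, with all its gaps and pads, on each interval $[2+2^{-a},2+2^{1-a}]$, for $a=1,\dots,M_t$.

By induction, the gaps and pads of $G_t$ have disjoint interiors, their endpoints are multiples of $\varepsilon_t$, and $\varepsilon_{t+1}=2^{-M_t-2}\varepsilon_t$. Let $R$ consist of the multiples of $\varepsilon_t/2$ in $[0,4]$ that lie in no gap. After scaling, these are integers. We have $n=\Theta(1/\varepsilon_t)$ and $t=\Omega(\log^*n)$.

The MST joins consecutive nodes from right to left. In any image of $G_{r+1}$, use the coordinates of $G_{r+1}$, and let $e$ be the link across $(1,2)$. Let $F_a$ be the set of links across the gaps of the $a$-th image of $G_r$. For $f\in F_a$ we have $d(s_e,s_f)\le2^{1-a}\le l_e$ and $l_f\ge2^{-a-2}\varepsilon_r$. So Lemma~\ref{L:step} applies with $K=8/\varepsilon_r$. By induction on $r$, the gap links of any image of $G_r$ have $u\ge rp/2$. Hence $p\le2/t$.

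For the other tree, replace each gap edge by a \emph{bridge} between the midpoints of its two pads. By induction each image of each $G_r$ stays connected, so this is a spanning tree. Direct it towards $z$. The links other than bridges have equal lengths and distinct senders. By Lemma~\ref{L:local}(c), they take $O(1)$ slots with equal powers.

Give each bridge the power $P_{1/\alpha}(j)=l_j$. We charge its interference to the pad $J_j$ of its sender, as in the exclusion-region argument of~\cite{AK}. This pad has length $l_j/3$. The receiver $r_i$ of another bridge is outside $J_j$, so $|x-r_i|\le2d_{ji}$ for $x\in J_j$. The pads $J_j$ have disjoint interiors and are at distance at least $l_i/6$ from $r_i$. Therefore
\[
\sum_{j\ne i}\frac{l_j}{d_{ji}^\alpha}\le3\cdot2^\alpha\sum_{j\ne i}\int_{J_j}\frac{dx}{|x-r_i|^\alpha}\le6\cdot2^\alpha\int_{l_i/6}^\infty\frac{dx}{x^\alpha}=O\Big(\frac{l_i}{l_i^\alpha}\Big).
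\]
The bridges thus have load $O(1)$ under $P_{1/\alpha}$, and Lemma~\ref{L:strength}(a) completes the proof.
\end{proof}

\section{Conclusion}

For aggregation along a fixed tree in the physical model, we determined the rate of a uniformly random network up to constant factors, for every power range. The two rates obtained for such networks in~\cite{HT} cannot be improved. The rate $1/\log^*n$ needs a nearly polynomial range, whereas $1/\log\log n$ is available with range $2^{\sqrt{\log n}}$, provided that the MST is replaced by a tree that sends data out of crowded places.

Our construction is centralized, and we do not know how quickly it can be carried out by the nodes themselves. It would also be interesting to find the analogue of~\eqref{E:main} when path loss is truncated at short distances.

\begin{thebibliography}{99}

\bibitem{AK} A.~Agarwal and P.~R. Kumar. Capacity bounds for ad hoc and hybrid wireless networks. \emph{ACM SIGCOMM Computer Communication Review}, 34(3), 2004.

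\bibitem{ALPP} C.~Avin, Z.~Lotker, F.~Pasquale, and Y.-A. Pignolet. A note on uniform power connectivity in the SINR model. \emph{Theoretical Computer Science}, 2012. arXiv:0906.2311.

\bibitem{ALP} C.~Avin, Z.~Lotker, and Y.-A. Pignolet. On the power of uniform power: Capacity of wireless networks with bounded resources. In \emph{ESA}, 2009.

\bibitem{FKRV} A.~Fangh\"anel, T.~Kesselheim, H.~R\"acke, and B.~V\"ocking. Oblivious interference scheduling. In \emph{PODC}, 2009.

\bibitem{GiK} A.~Giridhar and P.~R. Kumar. Computing and communicating functions over sensor networks. \emph{IEEE Journal on Selected Areas in Communications}, 23(4), 2005.

\bibitem{GuK} P.~Gupta and P.~R. Kumar. The capacity of wireless networks. \emph{IEEE Transactions on Information Theory}, 46(2), 2000.

\bibitem{HM} M.~M. Halld\'orsson and P.~Mitra. Wireless connectivity and capacity. In \emph{SODA}, 2012. Statements are numbered as in arXiv:1110.0938.

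\bibitem{HT} M.~M. Halld\'orsson and T.~Tonoyan. Wireless aggregation at nearly constant rate. arXiv:1712.03053, 2017.

\bibitem{HW} M.~M. Halld\'orsson and R.~Wattenhofer. Wireless communication is in APX. In \emph{ICALP}, 2009.

\bibitem{K11} T.~Kesselheim. A constant-factor approximation for wireless capacity maximization with power control in the SINR model. In \emph{SODA}, 2011. arXiv:1007.1611.

\bibitem{K12} T.~Kesselheim. Approximation algorithms for wireless link scheduling with flexible data rates. In \emph{ESA}, 2012. arXiv:1205.1331.

\bibitem{MW} T.~Moscibroda and R.~Wattenhofer. The complexity of connectivity in wireless networks. In \emph{INFOCOM}, 2006.

\bibitem{Vaze} R.~Vaze. Percolation and connectivity on the signal to interference ratio graph. In \emph{INFOCOM}, 2012. arXiv:1105.5895.

\end{thebibliography}

\appendix

\section{Random Pointsets}

\begin{proof}[Proof of Lemma~\ref{L:random}]
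(R1) A given pair of nodes is closer than $1/n$ with probability at most $\pi/n^3$. Sum over all pairs.

(R2) Divide $[0,\sqrt n]^2$ into congruent squares of area between $2\ln n$ and $8\ln n$. Each is empty with probability at most $n^{-2}$. If none is empty, joining the nodes in equal or adjacent squares gives a connected graph.

(R3) Let $m=\lceil L/h\rceil$. The probability that some node has $m$ other nodes in its $h$-cell is at most
\[
n\binom{n-1}{m}\Big(\frac{4^{-h}}{n}\Big)^m\le n\,4^{-hm}\le\frac1n.
\]
Sum over $1\le h\le\lceil L\rceil$. For $h=\lceil L\rceil$ the bound is one node per cell, which implies the claim for all larger $h$.

(R4) Fix a pattern with $m$ points, maximum $D$, and $m\log D\le L/40$. First let the nodes be a Poisson process of intensity $1$ on $[0,\sqrt n]^2$. Given a unit square, scale the pattern by $1/(30D)$, move its origin to the center of the square, and draw a disk of radius $1/(300D)$ around each of its points. The disks are disjoint and at distance more than $1/3$ from the boundary of the square. If each disk contains exactly one node and the rest of the square is empty, these nodes form a copy. Since $D\ge2$, this has probability
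\[
e^{-1}\Big(\frac{\pi}{(300D)^2}\Big)^m\ge D^{-19m}\ge n^{-1/2}.
\]
The left and right halves of the domain each contain $\Omega(n)$ disjoint unit squares, and these behave independently. So both halves contain a copy, except with probability $e^{-\Omega(\sqrt n)}$.

The process has exactly $n$ nodes with probability $\Omega(n^{-1/2})$, and conditioned on this it is a random network. Conditioning multiplies the failure probability by $O(\sqrt n)$. Finally, $m\le L$ and $D\le n$, and each pair $(m,D)$ allows at most $(D+1)^m\le n$ patterns. A union bound over these at most $n^2L$ patterns completes the proof.
\end{proof}

\end{document}
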